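\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Identification of maximum-volume NMF\\ by following a line segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonnegative matrix factorization (NMF), one way to single out a solution is to maximize the volume of the basis vectors. Qi, Chen, and van der Heijden showed that this recovers the ground truth when the transposed basis matrix is sufficiently scattered. This condition has two parts, a cone inclusion and a boundary condition. Existing proofs use both, together with the computation of the dual of a second-order cone. In this paper we give a simpler proof, which follows one line segment and needs no cone duality. For dimensionality three or more it does not use the cone inclusion either. The proof covers all three sum-to-one constraints. It also reveals that, for these dimensionalities, the first part of the sufficiently scattered condition follows from the second.
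\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) describes observations as additive mixtures of a few basis vectors, with applications to images, texts, and spectra \cite{lee1999,gillis2020}. In the absence of noise, a data matrix $\bm X\in\Re_+^{I\times J}$ is written as
\begin{equation}\label{Eq: nmf}
\bm X=\bm M\bm H,\qquad \bm M\in\Re_+^{I\times K},\qquad \bm H\in\Re_+^{K\times J},
\end{equation}
where $\bm M$ is the basis matrix, $\bm H$ is the coefficient matrix, and $K$ is the dimensionality.

However, $\bm X$ usually has many such factorizations, so that a criterion is needed to choose among them. Minimum-volume-constrained NMF (MVC-NMF) minimizes $\det(\bm M^T\bm M)$. It recovers the ground truth when $\bm H$ satisfies the sufficiently scattered condition (SSC) \cite{fu2015,fu2018,leplat2020}. For highly mixed data, Qi, Chen, and van der Heijden \cite{qi2026} proposed to maximize this determinant, which gives maximum-volume-constrained NMF (MAV-NMF). Their main theorem states that MAV-NMF recovers the ground truth when $\bm M^T$ satisfies SSC. A version for end member analysis is in \cite{qi2026ema}.

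The proof in \cite{qi2026} adapts the argument for MVC-NMF, whose simplest form known to us is that of Fu, Huang, and Sidiropoulos \cite{fu2018}. Two factorizations are related by a transformation matrix. The first part of SSC is dualized to bound the columns of this matrix, which requires knowing the dual of a second-order cone. Hadamard's inequality then bounds the determinant, and the second part of SSC settles the case of equality.

In this paper, we show that the dualization can be left out. For $K\geq3$, the second part of SSC bounds the columns by itself, and the bound is already strict. For $K\leq 2$ the bound is immediate. We keep the transformation matrix and the use of Hadamard's inequality from \cite{fu2015,fu2018,leplat2020}. The result is a proof of the full theorem of \cite{qi2026} with fewer tools and, for $K\geq3$, one hypothesis fewer.

The remainder has three sections. Section~\ref{S: theorem} states the theorem. Section~\ref{S: approach} explains the approach and compares it with earlier work. Section~\ref{S: conclusion} concludes. The complete proof is in Supplementary~A.

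\section{Uniqueness theorem under the sufficiently scattered condition}\label{S: theorem}

In this section we recall the model and the condition used in \cite{qi2026}. Inequalities between vectors are entrywise, $\bm 1$ is a vector of ones, and $\bm e_1,\dots,\bm e_K$ are the standard basis vectors. MAV-NMF is the problem
\begin{equation}\label{Eq: mav}
\begin{split}
\max\quad & \det(\bm M^T\bm M)\\
\text{subject to}\quad & \bm X=\bm M\bm H,\quad \bm M\in\Re_+^{I\times K},\quad \bm H\in\Re_+^{K\times J},\\
& \bm H^T\bm 1=\bm 1.
\end{split}
\end{equation}
Its two variants have $\bm M^T\bm 1=\bm 1$ or $\bm H\bm 1=\bm 1$ as the last constraint.

Let $\text{cone}(\bm M^T)$ be the set of nonnegative combinations of the columns of $\bm M^T$, and let
\[
\mathbb C=\{\bm y\in\Re_+^K \mid \bm 1^T\bm y\geq\sqrt{K-1}\,\|\bm y\|_2\},
\qquad
\mathbb C^*=\{\bm y\in\Re^K \mid \bm 1^T\bm y\geq\|\bm y\|_2\}.
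\]

\begin{definition}
\cite{fu2018,qi2026,huang2014} For a nonnegative matrix $\bm M$, we say that $\bm M^T$ satisfies SSC when

(1) SSC1: $\mathbb C\subseteq\text{\upshape cone}(\bm M^T)$;

(2) SSC2: $\{\bm y\mid \bm M\bm y\geq\bm 0\}\cap bd\,\mathbb C^*=\{\alpha\bm e_k\mid\alpha\geq0,\ k=1,\dots,K\}$.
\end{definition}

\noindent Here $bd\,\mathbb C^*$ is the boundary of $\mathbb C^*$, which for $K\geq2$ is given by $\bm 1^T\bm y=\|\bm y\|_2$. We call the vectors $\alpha\bm e_k$ with $\alpha\geq0$ \emph{axial}. They are nonnegative, so SSC2 gives
\begin{equation}\label{Eq: ssc2}
\bm M\bm z\geq\bm 0\ \text{ and }\ \|\bm z\|_2=\bm 1^T\bm z
\quad\Longrightarrow\quad \bm z\geq\bm 0.
\end{equation}
This is all that we use of SSC2, and we use it only for $K\geq3$.

We can now state the theorem. Apart from its last sentence, it is Theorem~1 of \cite{qi2026} together with the two variants mentioned there.

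\begin{theorem}\label{T: main}
Let $(\bm M,\bm H)$ be feasible for \eqref{Eq: mav}, or for one of its two variants. Suppose that (1) $\text{\upshape rank}(\bm M)=\text{\upshape rank}(\bm H)=K$ and (2) $\bm M^T$ satisfies SSC. Then the optimal solutions of that problem are exactly the pairs
\[
\bm M_\#=\bm M\bm\Gamma\quad\text{and}\quad\bm H_\#=\bm\Gamma^{-1}\bm H,
\]
where $\bm\Gamma$ runs over the permutation matrices. For $K\geq3$, only SSC2 is needed in (2).
\end{theorem}

\noindent Supplementary~A proves Theorem~\ref{T: main} without using any result from the NMF literature. The first step of that proof also has a consequence for SSC itself, derived in Supplementary~B.

\begin{theorem}\label{T: ssc}
For $K\geq3$ and $\bm M\in\Re_+^{I\times K}$, SSC2 implies SSC1.
\end{theorem}

\noindent We have not found this implication in the literature, where the two parts appear as separate requirements \cite{fu2018,qi2026,gillisluce2024,barbarino2025}. The proof of Theorem~\ref{T: main} does not depend on it.

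For $K=2$, SSC1 cannot be omitted. In this case $\mathbb C^*=\Re_+^2$, so that every nonnegative $\bm M$ satisfies SSC2. Take $\bm M=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $\bm H=\bm I$. This pair has objective value $9$ in \eqref{Eq: mav}, whereas the feasible pair $(3\bm I,\bm M/3)$ has value $81$.

\section{A simple approach for proving the uniqueness theorem}\label{S: approach}

Let $K\geq3$. Any basis matrix that is feasible for \eqref{Eq: mav} has the form $\bm M\bm S$, where the columns of $\bm S$ lie in the convex set
\[
P=\{\bm y\mid\bm M\bm y\geq\bm 0,\ \bm 1^T\bm y=1\}.
\]
Take a point of $P$ whose $j$th entry is negative, and move it in a straight line to the point $(\bm 1-\bm e_j)/(K-1)$ of $P$. The $j$th entry stays negative until the end, so by \eqref{Eq: ssc2} the moving point never touches the unit sphere. It ends inside the sphere, and hence it started inside. The nonnegative points of $P$ are inside as well, except for $\bm e_1,\dots,\bm e_K$. Since the volume $|\det(\bm S)|$ is at most the product of the column lengths, it is less than one unless $\bm S$ is a permutation matrix.

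The proofs in \cite{fu2018,qi2026,qi2026ema} reach the same bound on the columns by combining four facts: SSC1; the reversal of inclusions under duality; the fact that the dual of $\mathbb C$ is the set $\mathbb C^*$ displayed above; and SSC2, for the case of equality. The third fact is quoted there without proof. It is a separate computation, which accounts for the constant $\sqrt{K-1}$; see \cite[Lemma~2]{barbarino2025}. Our argument replaces the first three facts by the intermediate value theorem. For $K\geq3$, the cone $\mathbb C$ does not enter it at all.

The closest earlier use of a segment that we know is by Gillis and Luce \cite[Lemma~3]{gillisluce2024}. They move a point of the same set $P$ towards a standard basis vector, in order to confine a numerical test of SSC to a box. The vectors $\bm 1-\bm e_j$ also occur in \cite{gillis2020,gillisluce2024}, where they give a necessary condition for SSC1.

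We note that some papers replace SSC2 by a weaker condition on orthogonal matrices \cite{fu2015,vuthanh2026}; see \cite{gillisluce2024} for a comparison. Our results concern SSC2 as it is defined in \cite{qi2026}, and we make no claim about the weaker version.

\section{Conclusion}\label{S: conclusion}

This paper proves the uniqueness theorem for MAV-NMF without cone duality. One line segment gives a strict bound on the columns of the transformation matrix, and Hadamard's inequality turns it into a strict loss of volume. The argument applies to each of the three sum-to-one constraints, and it shows that SSC reduces to SSC2 when $K\geq3$.

\section*{Supplementary A: Proof of Theorem 1}

Step 1: We show that
\begin{equation}\label{Eq: strict}
\bm M\bm y\geq\bm 0\ \text{ and $\bm y$ is not axial}
\quad\Longrightarrow\quad \|\bm y\|_2<\bm 1^T\bm y.
\end{equation}
If $\bm y\geq\bm 0$, then $\bm y$ has at least two positive entries, and squaring both sides gives the inequality. No other case occurs for $K\leq2$: there $\bm e_k\in\mathbb C\subseteq\text{cone}(\bm M^T)$, so that each $y_k$ is a nonnegative combination of the entries of $\bm M\bm y$.

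Now let $K\geq3$ and $y_j<0$. The vector $\bm u=\bm 1-\bm e_j$ satisfies $\bm M\bm u\geq\bm 0$ and, by the case just treated, $\|\bm u\|_2<\bm 1^T\bm u$. If $\|\bm y\|_2\geq\bm 1^T\bm y$, then by continuity some point $\bm z=(1-t)\bm y+t\bm u$ with $0\leq t<1$ has $\|\bm z\|_2=\bm 1^T\bm z$. But $\bm M\bm z\geq\bm 0$ and $z_j=(1-t)y_j<0$, contrary to \eqref{Eq: ssc2}.

\medskip
Step 2: The pairs $(\bm M\bm\Gamma,\bm\Gamma^{-1}\bm H)$ are feasible and share one objective value. It therefore suffices to show that every feasible $(\bm M_\#,\bm H_\#)$ with at least this value is one of them. Since $\bm X$ has rank $K$, so do $\bm M_\#$ and $\bm H_\#$, and both $\bm M$ and $\bm M_\#$ span the column space of $\bm X$. Hence
\[
\bm M_\#=\bm M\bm S\quad\text{and}\quad\bm H=\bm S\bm H_\#
\]
for an invertible $\bm S\in\Re^{K\times K}$. From $\det(\bm M_\#^T\bm M_\#)=\det(\bm S)^2\det(\bm M^T\bm M)$ we get $|\det(\bm S)|\geq1$. Cancelling $\bm H_\#$ in $\bm 1^T\bm S\bm H_\#=\bm 1^T\bm H=\bm 1^T\bm H_\#$ gives $\bm 1^T\bm S=\bm 1^T$.

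\medskip
Step 3: The columns $\bm s_k$ of $\bm S$ are nonzero and satisfy $\bm M\bm s_k\geq\bm 0$. By \eqref{Eq: strict}, $0<\|\bm s_k\|_2\leq\bm 1^T\bm s_k$, with equality exactly for axial columns. A column that is not axial would thus give
\begin{equation}\label{Eq: chain}
1\leq|\det(\bm S)|\leq\prod_k\|\bm s_k\|_2<\prod_k\bm 1^T\bm s_k\leq1.
\end{equation}
The second inequality is Hadamard's; it holds because Gram--Schmidt orthogonalization, without normalizing, preserves the determinant and lengthens no column. So all columns are axial. As $\bm S$ is invertible and has unit column sums, it is a permutation matrix.

\medskip
The two variants differ only in the sums of $\bm S$. Under $\bm M^T\bm 1=\bm 1$, we have $\bm 1^T\bm S=\bm 1^T\bm M\bm S=\bm 1^T\bm M_\#=\bm 1^T$ as before. Under $\bm H\bm 1=\bm 1$, we have $\bm S\bm 1=\bm S\bm H_\#\bm 1=\bm H\bm 1=\bm 1$. The positive numbers $\bm 1^T\bm s_k$ then add up to $K$, so the last inequality in \eqref{Eq: chain} holds by the arithmetic--geometric mean inequality, as in \cite{leplat2020}. An invertible matrix with axial columns and unit row sums is again a permutation matrix. \qed

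\section*{Supplementary B: Proof of Theorem 2}

Only here do we use the duality of $\mathbb C$ and $\mathbb C^*$, in the form $\bm x^T\bm y\geq0$ for all $\bm x\in\mathbb C$ and $\bm y\in\mathbb C^*$ \cite[Lemma~2]{barbarino2025}. Let $\bm x\in\mathbb C$. For $K\geq3$, \eqref{Eq: strict} was derived from SSC2 and the nonnegativity of $\bm M$ alone. It shows that every $\bm y$ with $\bm M\bm y\geq\bm 0$ lies in $\mathbb C^*$, and therefore satisfies $\bm x^T\bm y\geq0$. By Farkas' lemma, $\bm x\in\text{cone}(\bm M^T)$. \qed

\end{document}
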